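\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\pc}{pc}

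\title{Decompositions of Piecewise Linear Functions:\\ The Exponent Is Linear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a continuous piecewise linear function on a polyhedral complex with $q$ regions in $\R^d$. A classical construction writes $f$ as a difference of two convex functions with at most $q^{2d}$ pieces each. We prove that this is optimal up to a constant factor in the exponent: for all $d$ and all $q\geq 2^d$, the worst-case number of pieces in a smallest decomposition is $q^{\Theta(d)}$. For arbitrary $d$ and $q$, our lower bound is $q^{\Omega(\min\{d,\log q\})}$. It applies to each of the two convex functions separately, wherever their breakpoints lie. It also persists when exactness is dropped. Our functions take values in $[0,1]$, and a bound of the same order holds for every difference of convex functions that approximates them with error less than $1/2$, or merely separates the points of value $1$ from those of value $0$. We derive corresponding bounds for regular refinements of polyhedral complexes and for virtual polytopes.
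\end{abstract}
\maketitle

\section{Introduction}

A convex continuous piecewise linear (CPWL) function is a maximum of finitely many affine functions, which makes it easy to store, to evaluate and to minimize. Methods in optimization and in the theory of neural networks carry some of these advantages over to a nonconvex CPWL function $f$ by means of a \emph{decomposition} $f=g-h$ into convex CPWL functions. The cost of doing so is governed by the number of pieces of $g$ and $h$.

\citet{BGH} studied the decompositions that are compatible with a fixed polyhedral complex. They showed that these form a polyhedron and that the minimal ones are among its vertices. This locates the minimal decompositions but does not say how large they are, and the authors asked whether a size polynomial in the dimension and in the number of pieces of $f$ can always be achieved. We consider the quantitative form of their question.

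\begin{problem}\label{prob:main}
Let $D(d,q)$ be the least number such that every CPWL function on $\R^d$ with at most $q$ pieces has a decomposition into two convex functions with at most $D(d,q)$ pieces each. How does $D(d,q)$ grow?
\end{problem}

As in \citet{BGH}, the pieces of $f$ have to form a polyhedral complex, so they are convex and meet face to face. Counting arbitrary convex pieces, connected linear regions or affine components can only make $q$ smaller. Lower bounds are therefore strongest under this convention.

\subsection{Our Contributions}

We determine the order of the exponent in Problem~\ref{prob:main} whenever $q\geq 2^d$, and in particular in every fixed dimension.

\subsubsection*{The Worst Case.}
Our main result, Theorem~\ref{thm:main}, states that
\[
q^{\min\{d,\,\log_2 q\}/400}\ \leq\ D(d,q)\ \leq\ q^{2d}
\qquad\text{for all } d\geq1 \text{ and } q\geq 2,
\]
and that $D(d,q)=\Omega_d(q^{\lfloor d/3\rfloor/3})$ for fixed $d$. The upper bound is the classical one, obtained by extending all facets to hyperplanes \citep{KS87,Zal00}. Our contribution is the lower bound. It excludes a polynomial bound, and it shows more precisely that no method achieves an exponent $o(d)$, even with a leading constant that depends arbitrarily on $d$. The hard functions are constructed in Section~\ref{sec:construction} and analyzed in Section~\ref{sec:lower}.

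\subsubsection*{Approximation and Classification.}
Our functions map to $[0,1]$, so a constant approximates them with error $1/2$. Any smaller error requires $q^{\Omega(\min\{d,\log q\})}$ pieces in both $g$ and $h$. The same holds if we only ask that $g-h$ be positive where $f=1$ and negative where $f=0$ (Theorem~\ref{thm:robust}).

\subsubsection*{Regular Complexes and Virtual Polytopes.}
The bounds on $D(d,q)$ also hold for the worst-case size of a smallest regular refinement of a complex with $q$ regions (Corollary~\ref{cor:regular}). In Section~\ref{sec:virtual} we make the construction positively homogeneous. This gives virtual polytopes all of whose representatives have many vertices, and it shows that the obstruction can occur in an arbitrarily small ball.

\subsubsection*{Method.}
Our function is read off from the equilibrium of a competition among many affine functions. The equilibrium is a point in the plane, so three competitors always determine it, and the number of pieces is cubic. The competition is a nested version of rock-paper-scissors, in which the winner of any small field can be defeated by a newcomer. In contrast, a convex function with few pieces has an affine component that stays maximal when newcomers enter. These two properties are incompatible.

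\subsubsection*{Limitations.}
We determine the exponent only up to a constant factor. When $d$ is much larger than $\log q$, our lower bound is $q^{\Omega(\log q)}$ and we have no matching upper bound. The approximation result concerns uniform approximation on all of $\R^d$.

\subsection{Further Related Work}

\citet{TW24} construct minimal decompositions of positively homogeneous functions in the plane, and \citet{BGH} show that a proposed extension of this construction fails in dimension three. Classifiers given by the sign of $g-h$ are studied by \citet{BLM24}.

Cycles are a well-known obstruction to regularity: the in-front relation of a regular complex is acyclic \citep{Ede90}; see also \citet{JR16}. Lower bounds for a different kind of refinement, binary space partitions of three-dimensional subdivisions, are given by \citet{HS03}. \citet{Bak26} proves sharp bounds for regular refinements of certain rational fans when the multiplicities of the cones are restricted. We impose no arithmetic restriction.

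Several ingredients of our proof are borrowed. Lexicographic products of tournaments are standard, see \citet{Aki18}, and the domination property we use is a weak form of Sch\"utte's property \citep{Erd63}. The parameterization of equilibria in Proposition~\ref{prop:equilibrium} follows \citet{Min62} and the normal maps of \citet{Rob92}. The idea of combining small certificates with cyclic behavior comes from violator spaces \citep{GMRS08} and from the gaps between partitions and protocols in communication complexity \citep{Yan91,GPW18}. Lemma~\ref{lem:envelope} rests on the alternation argument of \citet{DS65}, and the count that follows it is in the spirit of \citet{PPZ99}.

\section{Preliminaries}\label{sec:prelim}

We use the terminology of \citet{BGH} and write $[n]=\{1,\dots,n\}$.

\subsection{Polyhedral Complexes}

A \emph{polyhedral complex} $\cC$ in $\R^d$ is a finite set of polyhedra, called \emph{cells}, that is closed under taking faces and in which any two cells intersect in a common, possibly empty, face. Its \emph{support} $|\cC|$ is the union of its cells. It is \emph{complete} if $|\cC|=\R^d$. In that case its maximal cells have dimension $d$ and are called \emph{regions}, and its cells of dimension $d-1$ are called \emph{facets}. A \emph{fan} is a complex of cones.

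\begin{lemma}\label{lem:maps}
Let $\cC$ be a polyhedral complex in $\R^k$.
\begin{enumerate}
\item If a linear map $\pi$ is injective on $|\cC|$, then the images of the cells form a polyhedral complex, and the inverse of $\pi$ is affine on each of them.
\item If $\cC$ is complete with at most $q$ regions and $y\colon\R^d\to\R^k$ is affine, then the preimages of the cells form a complete complex with at most $q$ regions.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The map $\pi$ is injective on the affine hull of each cell, so it maps the cell and its faces isomorphically. Injectivity on $|\cC|$ gives $\pi(C)\cap\pi(C')=\pi(C\cap C')$.

(2) An inequality description of $C$ pulls back to one of $y^{-1}(C)$. Nonempty faces arise by making inequalities tight, so the faces of $y^{-1}(C)$ are the preimages of the faces of $C$. Preimages also commute with intersections and unions. Finally, each maximal preimage is the preimage of a region.
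\end{proof}

\subsection{CPWL Functions}

A function $f\colon\R^d\to\R$ is \emph{compatible} with a complete complex if it is affine on each cell, and it is \emph{CPWL} if such a complex exists. Its \emph{number of pieces} $\pc(f)$ is the least number of regions of a compatible complex. A convex CPWL function $g$ is the maximum of $\pc(g)$ affine functions, its \emph{components}, and of no fewer. The sets on which the components attain the maximum are the regions of a complex, and complexes that arise in this way are called \emph{regular}.

\begin{lemma}[{\citealp[Section 8]{BGH}}]\label{lem:regular}
A function compatible with a regular complex $\cC$ has a decomposition into two convex functions compatible with $\cC$.
\end{lemma}

Indeed, one can take for $h$ a large multiple of a convex function that defines $\cC$.

\section{From Tournaments to CPWL Functions}\label{sec:construction}

In this section we construct the hard functions and count their pieces. Fix an integer $m\geq2$.

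\subsection{Nested Rock-Paper-Scissors}

Let $\Lambda=(\Z/3\Z)^m$ and $L=|\Lambda|=3^m$. The elements of $\Lambda$ are called \emph{labels}.

\begin{definition}
For distinct labels $\sigma$ and $\tau$, we say that $\sigma$ \emph{beats} $\tau$ if $\tau_i=\sigma_i+1$ at the first position $i$ where they differ. A set of labels is \emph{transitive} if it can be ordered so that every element beats all later ones. If such a set is nonempty, its first element is its \emph{source}. The \emph{color} $\chi(\sigma)$ is $1$ if $\sigma_m=0$, and $0$ otherwise.
\end{definition}

Of any two distinct labels, exactly one beats the other. Subsets of transitive sets are transitive.

\begin{lemma}\label{lem:extend}
Let $S$ be transitive with $|S|\leq m-1$, and let $c\in\{0,1\}$. Then there is a label $\tau\notin S$ of color $c$ that beats every element of $S$. In particular, $S\cup\{\tau\}$ is transitive with source $\tau$.
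\end{lemma}

\begin{proof}
We may assume that $S$ is nonempty, with source $s$. Each of the at most $m-2$ other elements has a first position where it differs from $s$. Choose $j\in[m-1]$ different from all these positions. Set $\tau_i=s_i$ for $i<j$ and $\tau_j=s_j-1$, and choose the remaining entries so that $\chi(\tau)=c$.

Let $\sigma\in S$. If $\sigma$ agrees with $s$ on $[j]$, then it first differs from $\tau$ at $j$, and $\sigma_j=\tau_j+1$. Otherwise $\sigma$ first differs from $s$ at some $i<j$. This is also the first position where it differs from $\tau$, and $\sigma_i=s_i+1=\tau_i+1$.
\end{proof}

For every $m$, this tournament can be described by points in the plane.

\begin{lemma}\label{lem:realize}
There are distinct points $v_\sigma\in\R^2$, not all on one line, numbers $\eta_\sigma\in\R$ for $\sigma\in\Lambda$, and a bilinear form $B$ on $\R^2$ with $B(u,u)>0$ for all $u\neq0$, such that
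\begin{equation}\label{eq:beats}
\eta_\sigma-B(v_\sigma,v_\sigma)>\eta_\tau-B(v_\sigma,v_\tau)
\qquad\text{whenever $\sigma$ beats $\tau$.}
\end{equation}
\end{lemma}

\begin{proof}
We first arrange that
\[
b(\sigma,\tau)\coloneqq\eta_\sigma-\eta_\tau+\det(v_\sigma,v_\tau)
\]
is positive whenever $\sigma$ beats $\tau$. We use induction on the length of the labels, starting with $v=0$ and $\eta=0$ for the empty word. The points $p_0=(1,0)$, $p_1=(0,1)$ and $p_2=(-1,-1)$ satisfy $\det(p_j,p_{j+1})=1$ for all $j\in\Z/3\Z$. For the word $j\sigma$ with first letter $j$, put
\[
v_{j\sigma}=p_j+\varepsilon v_\sigma,\qquad
\eta_{j\sigma}=\varepsilon^2\eta_\sigma+\varepsilon\det(p_j,v_\sigma).
\]
(This is a dilation followed by a translation in the Heisenberg group.) Since
\[
\det(v_{j\sigma},v_{j\tau})=\varepsilon\det(p_j,v_\tau)-\varepsilon\det(p_j,v_\sigma)+\varepsilon^2\det(v_\sigma,v_\tau),
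\]
we have $b(j\sigma,j\tau)=\varepsilon^2b(\sigma,\tau)$. Moreover, $b(j\sigma,(j+1)\tau)\to1$ as $\varepsilon\to0$ for all $\sigma,\tau$. For small $\varepsilon>0$, all required inequalities therefore hold, and the points are distinct and not collinear.

Now let $B(u,u')=\det(u,u')+\delta\inner{u,u'}$. The left side of \eqref{eq:beats} minus the right side equals $b(\sigma,\tau)+\delta\inner{v_\sigma,v_\tau-v_\sigma}$, which is positive for small $\delta>0$. Also $B(u,u)=\delta\|u\|^2$.
\end{proof}

We fix these data and put $Z=\conv\{v_\sigma\mid\sigma\in\Lambda\}$.

\begin{lemma}\label{lem:triangulation}
There is a triangulation $\cT$ of $Z$ with at most $L^4$ nonempty cells such that the convex hull of any subset of the points $v_\sigma$ is a union of cells.
\end{lemma}

\begin{proof}
Cut $Z$ by the at most $L^2/2$ lines through two of the points, and triangulate the resulting polygons without new vertices. Every $v_\sigma$ lies on two distinct lines and so is a vertex. Consequently, every segment or polygon spanned by some of the points is a union of cells. There are $\nu\leq L^4/8$ vertices, and by Euler's formula at most $3\nu$ edges and $2\nu$ triangles.
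\end{proof}

\subsection{Equilibria and Their Complex}

Let $K$ be a finite nonempty set in which every element $k$ carries a label. Labels may be repeated. We write $v_k$ for the point belonging to the label of $k$, and $Z_A=\conv\{v_k\mid k\in A\}$ for $A\subseteq K$.

\begin{definition}
A point $w\in Z$ is an \emph{equilibrium} for $y\in\R^K$ if $w\in Z_A$, where $A$ is the set of indices $k$ that maximize $y_k-B(w,v_k)$.
\end{definition}

\begin{example}
Apply this definition to the three points $p_0,p_1,p_2$ alone. Up to terms of order $\delta$, the point $p_j$ is an equilibrium when $y_j\geq y_{j+1}-1$ and $y_j\geq y_{j-1}+1$. Modulo the all-ones vector, these three sets are the blades of a pinwheel in the plane. For $y$ in the gaps between the blades, the equilibrium is a mixture of two or three of the points.
\end{example}

The next proposition shows that such gaps are always filled face to face, with a number of regions that is only cubic in $|K|$.

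\begin{proposition}\label{prop:equilibrium}
Every $y\in\R^K$ has a unique equilibrium $w(y)$. There is a complete polyhedral complex in $\R^K$ with at most $L^4|K|^3$ regions such that $y\mapsto w(y)$ maps each of its cells affinely into a cell of $\cT$.
\end{proposition}

\begin{proof}
For nonempty $A\subseteq K$, let
\[
N_A=\{z\in\R^K\mid z_k\geq z_l\text{ for all }k\in A,\ l\in K\}.
\]
These cones form a complete fan, and the nonempty faces of $N_A$ are the cones $N_{A'}$ with $A'\supseteq A$. Consider
\[
\cG=\{\Gamma\times N_A\mid \Gamma\in\cT,\ \emptyset\neq A\subseteq K,\ \Gamma\subseteq Z_A\}.
\]
The condition $\Gamma\subseteq Z_A$ is preserved when $\Gamma$ shrinks or $A$ grows. Hence $\cG$ is a subcomplex of the product of $\cT$ with this fan. By Lemma~\ref{lem:triangulation}, its support is
\[
|\cG|=\{(w,z)\in\R^2\times\R^K\mid w\in Z_{\argmax z}\}.
\]
Define the linear map $\pi\colon\R^2\times\R^K\to\R^K$ by $\pi(w,z)_k=z_k+B(w,v_k)$. Then $w$ is an equilibrium for $y$ if and only if $y=\pi(w,z)$ for some $z$ with $(w,z)\in|\cG|$. We show that $\pi$ maps $|\cG|$ bijectively onto $\R^K$.

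For surjectivity, fix $y$ and let $A(w)$ be the set of maximizers of $y_k-B(w,v_k)$. The correspondence $w\mapsto Z_{A(w)}$ on the compact convex set $Z$ has nonempty convex values. Its graph is closed because $A(w')\subseteq A(w)$ for all $w'$ near $w$. By the fixed point theorem of \citet{Kak41}, some $w$ lies in $Z_{A(w)}$.

For injectivity, suppose that $(w,z),(w',z')\in|\cG|$ have the same image. Then $z_k-z_k'=-B(w-w',v_k)$ for all $k$. Write $w=\sum_k\theta_kv_k$ and $w'=\sum_k\theta_k'v_k$ as convex combinations supported on $\argmax z$ and $\argmax z'$, respectively. We have $\sum_k(\theta_k-\theta_k')z_k\geq0$ and $\sum_k(\theta_k'-\theta_k)z_k'\geq0$. Adding these inequalities gives
\[
0\leq\sum_k(\theta_k-\theta'_k)(z_k-z'_k)=-B(w-w',w-w').
\]
Thus $w=w'$, and then $z=z'$.

So the equilibrium exists and is unique. By Lemma~\ref{lem:maps}(1), the images of the cells of $\cG$ form a complete complex, and $y\mapsto w(y)$ maps $\pi(\Gamma\times N_A)$ affinely into $\Gamma$.

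It remains to count the maximal cells of $\cG$. Let $\Gamma\times N_A$ be a nonempty cell. By Carath\'eodory's theorem, a relative interior point of $\Gamma$ lies in $Z_{A'}$ for some $A'\subseteq A$ with $|A'|\leq3$. Since $Z_{A'}$ is a union of cells of $\cT$, it contains $\Gamma$. Hence $\Gamma\times N_{A'}$ is a cell of $\cG$ containing $\Gamma\times N_A$. There are at most $L^4$ choices for $\Gamma$ and at most $|K|^3$ for $A'$.
\end{proof}

\subsection{The Functions}

We now restrict the equilibrium map to a space of dimension $3m$.

\begin{construction}\label{constr:f}
Let $n\geq1$ and $N=4nL$. The \emph{blocks} are the $2n$ disjoint open intervals
\[
I_\beta=\bigl(2L(\beta-1)+\tfrac12,\ 2L\beta+\tfrac12\bigr),\qquad\beta\in[2n].
\]
Each contains $2L$ integers, and together these integers form $[N]$. Choose $\lambda\colon[N]\to\Lambda$ so that every label occurs exactly twice in every block. Let $K=[m]\times[N]$, and give $(i,e)\in K$ the label $\lambda(e)$. We call the indices $i\in[m]$ \emph{slots}.

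For $x=(x^{(1)},\dots,x^{(m)})\in(\R^3)^m$, define $y(x)\in\R^K$ by
\[
y_{i,e}(x)=\eta_{\lambda(e)}-\inner{(e^2,-2e,1),x^{(i)}}.
\]
Let $\psi\colon Z\to[0,1]$ be affine on each cell of $\cT$, with value $\chi(\sigma)$ at $v_\sigma$ and value $0$ at all other vertices. Finally, put
\[
f_{m,n}\colon\R^{3m}\to[0,1],\qquad f_{m,n}(x)=\psi\bigl(w(y(x))\bigr).
\]
\end{construction}

\begin{proposition}\label{prop:pieces}
The function $f_{m,n}$ is CPWL and has at most $2^{18m}n^3$ pieces.
\end{proposition}

\begin{proof}
The function $\psi\circ w$ is compatible with the complex of Proposition~\ref{prop:equilibrium}. By Lemma~\ref{lem:maps}(2), $f_{m,n}$ is compatible with a complete complex that has at most
\[
L^4(4mnL)^3=64m^3\cdot3^{7m}n^3\leq2^{6m}\cdot2^{12m}n^3
\]
regions.
\end{proof}

We will evaluate $f_{m,n}$ only near the following points and their midpoints. Let $\gamma(\alpha)=(1,\alpha,\alpha^2)$, and for $a\in\R^m$ and $t>0$ let
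\[
x(a,t)=\bigl(t^m\gamma(a_1),\ t^{m-1}\gamma(a_2),\ \dots,\ t\gamma(a_m)\bigr).
\]
For $a,a'\in\R^m$, define the sets of labels
\[
S(a,a')=\{\lambda(a_i)\mid i\in[m],\ a_i=a_i'\in[N]\},\qquad S(a)=S(a,a).
\]
Thus a slot with a non-integer value contributes no label.

\begin{lemma}\label{lem:plateau}
Suppose that $S(a,a')$ is nonempty and transitive, with source $s$. For all sufficiently large $t$, the function $f_{m,n}$ equals $\chi(s)$ on a neighborhood of $\frac12\bigl(x(a,t)+x(a',t)\bigr)$.
\end{lemma}

\begin{proof}
At this midpoint we have
\[
y_{i,e}=\eta_{\lambda(e)}-\tfrac12t^{m+1-i}\bigl((a_i-e)^2+(a_i'-e)^2\bigr).
\]
This equals $\eta_{\lambda(e)}$ if $a_i=a_i'=e$, and otherwise it tends to $-\infty$ as $t\to\infty$. By \eqref{eq:beats}, for large $t$ every maximizer of $y_k-B(v_s,v_k)$ has the label $s$. This remains true under small perturbations of $y$. On a neighborhood of the midpoint, the equilibrium is therefore $v_s$, and $\psi(v_s)=\chi(s)$.
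\end{proof}

\section{Lower Bounds for Decompositions}\label{sec:lower}

In this section we show that $f_{m,n}$ has no small decomposition, even in the following weak sense.

\begin{definition}
A function $\phi\colon\R^d\to\R$ \emph{classifies} $f\colon\R^d\to[0,1]$ if $\phi>0$ on $f^{-1}(1)$ and $\phi<0$ on $f^{-1}(0)$.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $m\geq2$ and $n\geq1$, and let $g,h$ be convex CPWL functions on $\R^{3m}$.
\begin{enumerate}
\item If $g-h=f_{m,n}$, then each of $g$ and $h$ has at least $n^m$ pieces.
\item If $g-h$ classifies $f_{m,n}$, then each of $g$ and $h$ has at least $n^{m-1}/m$ pieces.
\end{enumerate}
\end{theorem}

We derive the theorem from a statement about a single convex function. If that function has few pieces, then one of its components remains maximal while some slots are varied.

\begin{proposition}\label{prop:stable}
Let $r\in[m]$, and let $g$ be a convex CPWL function on $\R^{3m}$ with
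\[
\pc(g)<n^{m-r+1}\Big/\binom{m}{r-1}.
\]
Then there are a component $V^*$ of $g$, a box $I=I_{\beta_1}\times\dots\times I_{\beta_m}$, a point $a^*\in I$ and a set $J\subseteq[m]$ with $|J|\geq r$ that have the following properties.
\begin{enumerate}
\item The set $S(a^*)$ is transitive, and $a_i^*\notin\Z$ for all $i\in J$.
\item If $a\in I$ agrees with $a^*$ outside $J$ and $S(a)$ is transitive, then $g(x(a,t))=V^*(x(a,t))$ for all sufficiently large $t$.
\end{enumerate}
\end{proposition}

\subsection{Envelopes of Parabolas}

We first treat a single slot. Let $\cP$ be a finite nonempty set of real univariate polynomials of degree at most two, and let $U$ be their pointwise maximum. Call a block \emph{smooth} if $U$ coincides on it with a single polynomial $Q\in\cP$, and \emph{broken} otherwise. In the smooth case, $Q$ is the \emph{top} of the block. A polynomial $P\in\cP\setminus\{Q\}$ then \emph{touches} the block at $\alpha$ if $\alpha$ lies in the block and $P(\alpha)=Q(\alpha)$.

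\begin{lemma}\label{lem:envelope}
In every broken block one can mark a non-integer point at which a unique member of $\cP$ is maximal, called the \emph{owner} of the block, in such a way that every member of $\cP$ owns or touches at most two blocks in total. Moreover, no polynomial has more than one touching point.
\end{lemma}

\begin{proof}
Suppose that $P$ touches a block with top $Q$ at $\alpha$. The polynomial $Q-P$ is nonzero, nonnegative near $\alpha$, and zero at $\alpha$. So $(Q-P)(\xi)=c(\xi-\alpha)^2$ with $c>0$. Hence $P<U$ away from $\alpha$, and $P$ is nowhere the unique maximizer. It has no other touching point and cannot own a block. It remains to choose the marked points so that no polynomial owns more than two blocks.

Let $X$ be the finite set of points where two distinct members of $\cP$ agree. On each connected component of $\R\setminus X$, a unique member is maximal. Merge consecutive components with the same maximizer, together with the points between them. This gives open intervals $A_1,\dots,A_p$, ordered from left to right, with maximizers $Q_1,\dots,Q_p$ satisfying $Q_j\neq Q_{j+1}$.

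A broken block contains the common endpoint of some $A_j$ and $A_{j+1}$. We claim that $A_j$ is the last interval with maximizer $Q_j$, or $A_{j+1}$ is the first interval with maximizer $Q_{j+1}$. Otherwise $Q_j-Q_{j+1}$ would have the signs $-,+,-,+$ at four increasing points, and hence three roots.

Mark a point of the block outside $X\cup\Z$, taking it from $A_j$ if the first alternative holds and from $A_{j+1}$ otherwise. A block owned by $P$ then contains the right endpoint of the last interval of $P$ or the left endpoint of the first interval of $P$. As the blocks are disjoint, there are at most two such blocks.
\end{proof}

For every set $\cP$, we fix one such choice of marked points.

\subsection{Selecting a Component}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Let $\cV$ be the set of components of $g$. Write each $V\in\cV$ as $V(x)=\sum_i\inner{c_i^V,x^{(i)}}+b^V$, and let $P_i^V(\alpha)=\inner{c_i^V,\gamma(\alpha)}$. This is a polynomial of degree at most two, and
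\begin{equation}\label{eq:lex}
V(x(a,t))=t^mP_1^V(a_1)+\dots+tP_m^V(a_m)+b^V.
\end{equation}

\emph{The selection.}
Given $\beta\in[2n]^m$, we define nonempty sets $\cV=\cV_0\supseteq\cV_1\supseteq\dots\supseteq\cV_m$. Each $V\in\cV_i$ will carry a transitive set $S_i(V)$ of labels, with $S_0(V)=\emptyset$. In step $i$, consider the block $I_{\beta_i}$ with respect to
\[
\cP_i=\{P_i^V\mid V\in\cV_{i-1}\},\qquad U_i=\max\cP_i.
\]
A component $V\in\cV_{i-1}$ belongs to $\cV_i$ in exactly the following cases.
\begin{enumerate}
\item[(F)] The block is smooth and $P_i^V$ is its top. We put $S_i(V)=S_{i-1}(V)$.
\item[(O)] The block is broken and $P_i^V$ is its owner. We put $S_i(V)=S_{i-1}(V)$.
\item[(T)] The block is smooth, $P_i^V$ touches it at a point $\alpha$, and the set
\[
S_i(V)\coloneqq\begin{cases}S_{i-1}(V)\cup\{\lambda(\alpha)\}&\text{if }\alpha\in\Z,\\ S_{i-1}(V)&\text{otherwise}\end{cases}
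\]
is transitive.
\end{enumerate}
The set $\cV_i$ is nonempty because the block has a top or an owner. We say that $V$ is \emph{free} at slot $i$ in case (F), and \emph{charged} at slot $i$ in cases (O) and (T). Let $V_\beta$ be a member of $\cV_m$ with the largest constant term.

\emph{Choosing the blocks.}
Fix $V\in\cV$. The set $\cP_i$ depends only on $\beta_1,\dots,\beta_{i-1}$. Once these are given, Lemma~\ref{lem:envelope} leaves at most two values of $\beta_i$ for which $V$ is charged at slot $i$. So if $\beta$ is uniformly random, the probability that $V$ is charged at all slots of a given set of size $m-r+1$ is at most $n^{-(m-r+1)}$. The probability that some component is charged at $m-r+1$ or more slots is therefore at most
\[
\pc(g)\binom{m}{r-1}n^{-(m-r+1)}<1.
\]
Fix $\beta$ for which this does not happen. Let $V^*=V_\beta$, and let $J$ be the set of slots at which $V^*$ is free. Since $V^*$ is free or charged at every slot, we have $|J|\geq r$.

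Define $a_i^*$ according to the case that applies to $V^*$ in step $i$. In case (F) it is any non-integer point of $I_{\beta_i}$, in case (O) it is the marked point, and in case (T) it is the touching point. Then $S(a^*)=S_m(V^*)$, and property (1) holds.

\emph{Maximality.}
Let $a$ be as in property (2). In each of the three cases we have
\begin{equation}\label{eq:top}
P_i^{V^*}(a_i)=U_i(a_i).
\end{equation}
For $W\in\cV$, write $\kappa(W)=(P_1^W(a_1),\dots,P_m^W(a_m),b^W)$. By \eqref{eq:lex}, it suffices to show that $\kappa(V^*)$ is lexicographically maximal. Suppose that $\kappa(W)\geq_{\mathrm{lex}}\kappa(V^*)$. We prove by induction on $i=0,\dots,m$ that the first $i$ entries of these two vectors agree, that $W\in\cV_i$, and that $S_i(W)\subseteq S(a)$.

The case $i=0$ is trivial. Assume the claim for $i-1$. The lexicographic inequality, equation \eqref{eq:top} and $W\in\cV_{i-1}$ give
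\[
P_i^W(a_i)\geq P_i^{V^*}(a_i)=U_i(a_i)\geq P_i^W(a_i),
\]
so the $i$-th entries agree. If $I_{\beta_i}$ is broken, then $i\notin J$ and $a_i$ is the marked point. Hence $P_i^W$ is the owner, and (O) applies to $W$. If $I_{\beta_i}$ is smooth, then either $P_i^W$ is its top and (F) applies, or $P_i^W$ touches it at $a_i$. In the last case, the set $S_i(W)$ defined in (T) is contained in $S(a)$. It is thus transitive, and (T) applies. This completes the induction.

In particular $W\in\cV_m$, so $b^W\leq b^{V^*}$ by the choice of $V^*$. Therefore $\kappa(W)=\kappa(V^*)$, as required.
\end{proof}

We can now use the free slots to change the source.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $f=f_{m,n}$. The set on which $g$ agrees with a given component is convex. Hence $g-h$ is concave on any segment at both ends of which the same component of $g$ is maximal. Likewise, $g-h$ is convex on any such segment for $h$.

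(1) Suppose that $\pc(g)<n^m$. Apply Proposition~\ref{prop:stable} with $r=1$ and pick $j\in J$. Then $|S(a^*)|\leq m-1$. For $c\in\{0,1\}$, Lemma~\ref{lem:extend} gives a label of color $c$ that beats all of $S(a^*)$. Obtain $a^c$ from $a^*$ by replacing the $j$-th coordinate with an integer in $I_{\beta_j}$ that carries this label. The set $S(a^c)$ is transitive and its source has color $c$.

For large $t$, the component $V^*$ is maximal at both $x(a^0,t)$ and $x(a^1,t)$, so $f$ is concave on the segment between them. By Lemma~\ref{lem:plateau}, $f$ equals $0$ near one end and $1$ near the other. But a concave function on a segment with slope zero at both ends is constant, which is a contradiction. The same argument applies to $h$, with convexity in place of concavity.

(2) Suppose that $\pc(g)<n^{m-1}/m$. Apply Proposition~\ref{prop:stable} with $r=2$ and pick distinct $j,j'\in J$. Then $|S(a^*)|\leq m-2$. As above, change the $j$-th coordinate to obtain $a^0$ such that $S(a^0)$ is transitive with a source of color $0$. Since $|S(a^0)|\leq m-1$, there is a label $\tau$ of color $1$ that beats all of $S(a^0)$. It occurs at two distinct integers of $I_{\beta_{j'}}$. Let $a$ and $a'$ arise from $a^0$ by placing these two integers in slot $j'$. Then
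\[
S(a)=S(a')=S(a^0)\cup\{\tau\},\qquad S(a,a')=S(a^0).
\]
For large $t$, Lemma~\ref{lem:plateau} shows that $f=1$ at $x(a,t)$ and $x(a',t)$, while $f=0$ at their midpoint. The component $V^*$ is maximal at both ends, so $g-h$ is concave on this segment. It is positive at both ends and negative at the midpoint, which is impossible. For $h$, exchange the two colors and use convexity.
\end{proof}

\section{The Worst Case}\label{sec:worst}

We now express these bounds in terms of $d$ and $q$, beginning with approximation and classification.

\begin{theorem}\label{thm:robust}
Let $\mu=\min\{d,\log_2q\}>400$. There is a CPWL function $f\colon\R^d\to[0,1]$ with at most $q$ pieces that has the following property. If $g,h$ are convex CPWL functions such that $g-h$ classifies $f$, or such that $|f-(g-h)|<1/2$ everywhere, then each of $g$ and $h$ has at least $q^{\mu/400}$ pieces.

For every fixed $d\geq6$, the same statement holds as $q\to\infty$ with the bound $\Omega_d(q^{(\lfloor d/3\rfloor-1)/3})$.
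\end{theorem}

\begin{proof}
If $|f-(g-h)|<1/2$, then $(g-\frac12)-h$ classifies $f$, so it suffices to treat classification. Given $m\geq2$ with $3m\leq d$ and $2^{18m}\leq q$, let
\[
n=\lfloor q^{1/3}/2^{6m}\rfloor,
\]
and let $f$ be $f_{m,n}$ applied to the first $3m$ coordinates. Proposition~\ref{prop:pieces} gives $\pc(f)\leq q$. Restricting $g$ and $h$ to $\R^{3m}$ does not increase their numbers of pieces, so the bounds of Theorem~\ref{thm:lower} hold for $f$. For fixed $d$, take $m=\lfloor d/3\rfloor$.

For the first statement, take $m=\lfloor\mu/42\rfloor$. Then $2^{6m}\leq q^{1/7}$ and $q^{1/42}\geq2$, so
\[
n\geq\tfrac12q^{4/21}\geq q^{1/6}\geq 2^{7m}\geq m.
\]
Hence $n^{m-1}/m\geq n^{m-2}\geq q^{(m-2)/6}$. Finally, $(m-2)/6\geq\mu/252-1/2\geq\mu/400$ because $\mu>400$.
\end{proof}

\begin{theorem}\label{thm:main}
For all $d\geq1$ and $q\geq2$,
\[
q^{\min\{d,\,\log_2q\}/400}\leq D(d,q)\leq q^{2d}.
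\]
In particular, $D(d,q)=q^{\Theta(d)}$ for $q\geq2^d$, with absolute constants in the exponent. For fixed $d$, we have $D(d,q)=\Omega_d(q^{\lfloor d/3\rfloor/3})$.
\end{theorem}

\begin{proof}
We recall the classical upper bound. Let $f$ be compatible with a complex $\cC$ that has at most $q$ regions. Each facet is the intersection of two regions, so the facets span $p\leq\binom q2$ hyperplanes $\{\ell_j=0\}$. Their arrangement refines $\cC$ and is the regular complex defined by $\sum_j|\ell_j|$. It has at most $\sum_{i=0}^d\binom pi\leq(p+1)^d\leq q^{2d}$ regions. Now apply Lemma~\ref{lem:regular}.

For the lower bounds, note first that $D(d,q)\geq q$. Indeed, if $f$ is a convex function of the first coordinate with $q$ pieces and $h$ is convex, then $f+h$ has at least $q$ pieces along the first axis. This settles the case $\min\{d,\log_2q\}\leq400$, and the remaining case follows from Theorem~\ref{thm:robust}.

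The bound $D(d,q)\geq q$ also gives the last assertion for $d<6$. For $d\geq6$, use Theorem~\ref{thm:lower}(1) with $m=\lfloor d/3\rfloor$ and with $n$ and $f$ as in the preceding proof.
\end{proof}

The lower bound makes no assumption on the breakpoints of $g$ and $h$. It therefore holds for every vertex of the decomposition polyhedra of \citet{BGH}, whichever underlying complex is chosen. It also bounds the size of that complex.

\begin{corollary}\label{cor:regular}
Let $d\geq1$ and $q\geq2$. Every complete polyhedral complex in $\R^d$ with at most $q$ regions has a regular refinement with at most $q^{2d}$ regions. For some such complex, every regular refinement has at least $D(d,q)\geq q^{\min\{d,\,\log_2q\}/400}$ regions.
\end{corollary}

\begin{proof}
The first claim was shown in the preceding proof. For the second, take a function attaining $D(d,q)$ and a compatible complex with at most $q$ regions. Every refinement is again compatible with the function, so Lemma~\ref{lem:regular} gives the bound.
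\end{proof}

\section{Translation to Virtual Polytopes}\label{sec:virtual}

A \emph{virtual polytope} is a formal Minkowski difference $P-Q$ of polytopes. Its support function is the difference of the support functions of $P$ and $Q$, and two pairs represent the same virtual polytope exactly when these differences agree. Every positively homogeneous CPWL function arises in this way; see \citet[Section 3]{BGH}. Our construction can be made homogeneous with one more dimension and twice as many regions.

\begin{theorem}\label{thm:virtual}
For $m\geq2$ and $n\geq1$, there is a virtual polytope in $\R^{3m+1}$ whose support function $F$ is compatible with a complete fan with at most $2^{18m+1}n^3$ regions, and which has the following properties.
\begin{enumerate}
\item In every representative $P-Q$, both polytopes have at least $n^m$ vertices.
\item If $g,h$ are convex CPWL functions with $F=g-h$ on some neighborhood of the origin, then both have at least $n^m$ pieces.
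\end{enumerate}
\end{theorem}

\begin{proof}
Take $K$ from Construction~\ref{constr:f}, and $\cG$ and $\pi$ from the proof of Proposition~\ref{prop:equilibrium}. In $(\R^2\times\R)\times\R^K$, with coordinates $(w,s,z)$, consider all cones $\{0\}\times N_A$ and the cones
\[
\cone(\Gamma\times\{1\})\times N_A,\qquad \cone(\Gamma\times\{-1\})\times N_A
\qquad\text{for }\emptyset\neq\Gamma\times N_A\in\cG.
\]
They form a fan $\widehat\cG$, since they are a collection closed under faces in the product of two fans. It has at most twice as many maximal cells as $\cG$, because $\{0\}\times N_A$ lies in $\cone(\{v_k\}\times\{1\})\times N_A$ for any $k\in A$.

The slice of $|\widehat\cG|$ at height $s\neq0$ is $|\cG|$ scaled by $|s|$, and its slice at height $0$ is $\{0\}\times\R^K$. The map $\pi$ sends each slice bijectively onto $\R^K$. By Lemma~\ref{lem:maps}(1), the map $(w,s,z)\mapsto(\pi(w,z),s)$ therefore takes $\widehat\cG$ to a complete fan in $\R^K\times\R$. The function $|s|\,\psi(w/|s|)$, extended by $0$ at $s=0$, is linear on each cone of $\widehat\cG$. It induces a function $\Phi$ that is linear on each cone of the image fan and satisfies $\Phi(y,1)=\psi(w(y))$. Define
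\[
F(x,s)=\Phi(\hat y(x,s),s),\qquad
\hat y_{i,e}(x,s)=s\,\eta_{\lambda(e)}-\inner{(e^2,-2e,1),x^{(i)}}.
\]
The map $\hat y$ is linear, so $F$ is positively homogeneous. Lemma~\ref{lem:maps}(2) and the estimate in Proposition~\ref{prop:pieces} give a compatible fan of the claimed size. Moreover, $F(x,1)=f_{m,n}(x)$.

For (1), restrict the support functions of $P$ and $Q$ to $s=1$. The restrictions have at most as many pieces as the polytopes have vertices, and Theorem~\ref{thm:lower}(1) applies.

For (2), take directional derivatives at the origin. By homogeneity, $F=g'(0;\cdot)-h'(0;\cdot)$ on all of $\R^{3m+1}$. The function $g'(0;\cdot)$ is the maximum of the linear parts of those components of $g$ that are maximal at $0$, and likewise for $h$. Restricting to $s=1$ and applying Theorem~\ref{thm:lower}(1) finishes the proof.
\end{proof}

\section{Outlook}

In fixed dimension, our results place the exponent between $(d-2)/9$ and $2d$. It would be interesting to find the correct constant. The larger gap concerns dimensions far above $\log q$.

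\begin{problem}
Is $D(d,q)\leq q^{O(\log q)}$, with a constant independent of $d$?
\end{problem}

A positive answer would make Theorem~\ref{thm:main} tight, up to the constant in the exponent, for all $d$ and $q$. A negative answer cannot be obtained merely by using a smaller tournament in our argument. In any tournament on $L$ vertices, one can repeatedly pick a vertex that is beaten by at most half of the remaining ones and then pass to those that beat it. This produces a transitive set of at most $\log_2L+1$ vertices that no vertex beats entirely. The conclusion of Lemma~\ref{lem:extend} thus requires a number of labels exponential in $m$.

\end{document}
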